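\documentclass[pre,onecolumn]{revtex4}
\usepackage{bm,amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Zakharov-Shabat Problem with Complex White Noise Input:\\
Generating Functional, Fluctuations and Large Deviations of the Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the non-Hermitian Zakharov-Shabat problem whose potential is a circularly symmetric complex white noise pulse of duration $T$. Its average density of states was found by Kazakopoulos and Moustakas. We determine the whole cumulant generating functional of the eigenvalues per unit length as $T\to\infty$, for real smooth test functions with compact support in the open upper half-plane. It is given by the solution of a Liouville equation, and the density of states is its linear term. For the same test functions we prove a central limit theorem with an explicit variance. We also prove a large deviation principle for the eigenvalue density, in the vague topology, with an explicit rate function of relative entropy form. The proofs rest on a commuting family of random Darboux transformations.
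\end{abstract}

\maketitle

\section{Introduction}

A light pulse in a fiber with anomalous dispersion is made up of solitons and radiation. When the pulse is long and carries random data, the solitons are numerous and overlap strongly, so that they have to be described statistically. The envelope of the pulse obeys the focusing nonlinear Schr\"odinger equation (NLSE)
\begin{equation}
i\partial_xu+\partial_t^2u+2|u|^2u=0 .
\end{equation}
Its solitons correspond to the eigenvalues $z_j$, in the upper half-plane $\Cp$, of the Zakharov-Shabat (ZS) problem \cite{ZS}
\begin{equation}\label{zs}
\begin{pmatrix} i\partial_t & u^*(t)\\ -u(t) & -i\partial_t\end{pmatrix}\psi=z\psi ,
\end{equation}
in which $u(t)$ is the input pulse. The eigenvalues are conserved along the fiber.

Kazakopoulos and Moustakas \cite{KM} took for $u$ a circularly symmetric white noise of duration $T$, with $\av{u(t)u^*(t')}=D\delta(t-t')$. At the point $\xi+i\eta$ they obtained the Lyapunov exponent and the average density of states (DOS) per unit length,
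\begin{equation}\label{km}
\kappa=\eta\coth\frac{2\eta}{D}-\frac D2,\qquad \rho=\frac{1}{2\pi}\Delta\kappa .
\end{equation}
This gives the mean of a sum $N_T(h)=\sum_jh(z_j)$ for large $T$. Information transmission and the radiation spectrum for random input were studied further in \cite{KM2,DP}.

In this paper we go from the mean to the distribution, for the same ensemble. For every real $h\in C_c^\infty(\Cp)$, of any size, we calculate $\lim T^{-1}\ln\av{e^{N_T(h)}}$ in terms of the solution of a Liouville equation (Theorem \ref{main}). Formula (\ref{km}) is the term linear in $h$. We then show that $N_T(h)$ is asymptotically Gaussian and give its variance in closed form (Theorem \ref{clt}). Finally we find the exponential cost of every atypical eigenvalue density on $\Cp$ (Theorem \ref{ldp}).

The form of the answer agrees with the physical theory of soliton gases. The relation between a soliton density and its logarithmic potential is central to the spectral theory of El and Tovbis \cite{ET}. Koch, Caux and Bastianello \cite{KCB} obtained a thermodynamic Bethe ansatz for the focusing NLSE from a semiclassical limit of the attractive Bose gas; see also \cite{BDE,BKI}. Variances given by ``dressed'' test functions are a general prediction of this approach \cite{DS}. Those derivations are not rigorous. To our knowledge, neither the generating functional nor the variance nor the rate function had been established for (\ref{zs}).

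More is known when the spectrum lies on a line or a circle. The Hermitian Dirac operator with white noise is treated in \cite{DL}. For the Toda and defocusing Ablowitz-Ladik lattices, free energies, large deviations and central limit theorems are available \cite{Spohn,GM,MM,GGKL}, largely through a connection with one-dimensional log-gases. For the focusing Ablowitz-Ladik lattice, whose spectrum is two-dimensional, the DOS was computed numerically in \cite{GGGM}.

Our method does not use a joint eigenvalue density. We average the Darboux transformation that adds a soliton at $w$ and obtain positive operators $H_w$, which commute with each other and with the evolution in $t$. A bilinear identity then forces their common eigenvalue to solve the Liouville equation in $w$. Several of these ideas have precedents. The link between B\"acklund transformations and commuting integral operators goes back to \cite{PG,KS}. Lemma \ref{commute} is a Burke property, of the kind studied in \cite{OY,CS}. Etingof, Frenkel and Kazhdan \cite{EFK} showed that the positive eigenvalue of the Hecke operators on a punctured sphere gives its hyperbolic metric, and the $H_w$ are analogues of those operators. The properties of $H_w$ that we need are proved below.

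\section{Generating Functional and DOS}

The potential vanishes outside $[0,T]$. Inside, its real and imaginary parts are independent white noises of intensity $D/2$, and (\ref{zs}) is read in the Stratonovich sense, as in \cite{KM}. Let $\psi(t,z)$ be the solution with $\psi(0,z)=\psi_0=(1,0)^T$. For $z\in\Cp$ it decays as $t\to-\infty$, and it decays as $t\to+\infty$ exactly when $\psi_1(T,z)=0$. The $z_j$ are therefore the zeros in $\Cp$ of the entire function $\psi_1(T,\cdot)$, which we count with multiplicity.

Replacing $u(t)$ by $(2/D)u(2t/D)$ multiplies the eigenvalues by $2/D$ and the duration by $D/2$. We may thus set $D=2$, and we do so from now on. For $w=\xi+i\eta\in\Cp$ put
\begin{equation}
\kappa=\eta\coth\eta-1,\qquad V=\frac{2}{\sinh^2\eta},\qquad \rho=\frac{V\kappa}{2\pi},\qquad \Omega=\frac{\eta}{|w+i|^2}.
\end{equation}
Then $\Delta\kappa=V\kappa$, in agreement with (\ref{km}). The function $\kappa$ is comparable to $\eta^2/(1+\eta)$, and $V\eta\Omega$ and $\rho\Omega$ are integrable on $\Cp$. The sets $\{\Omega\geq\epsilon\}$ are compact and exhaust $\Cp$. We say that a function \emph{vanishes at the boundary} if it tends to zero as $\Omega\to0$, that is, at the real axis and at infinity. Integrals with no measure indicated are area integrals over $\Cp$.

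\begin{theorem}\label{main}
Let $h\in C_c^\infty(\Cp)$ be real. The equation
\begin{equation}\label{liouville}
-\Delta g+V\,(e^{g}-1)=-\Delta h
\end{equation}
has exactly one real solution $g\in C^2(\Cp)$ that vanishes at the boundary, and
\begin{equation}\label{Lambda}
\lim_{T\to\infty}\frac1T\ln\av{e^{N_T(h)}}=\Lambda(h)\equiv\int\rho\,\bigl(h+e^{g}-1-g\bigr).
\end{equation}
\end{theorem}

In terms of $\phi=\ln(Ve^g)$, (\ref{liouville}) is the Liouville equation with a source, $\Delta\phi=e^\phi+\Delta h$. Uniqueness is immediate: at a positive maximum of the difference of two solutions, its Laplacian would be positive. The rest of this section proves existence and (\ref{Lambda}). We fix a closed disc $K\subset\Cp$ containing the support of $h$ and write $\mu=\Delta h/2\pi$. Integrals against $\mu$ are in the variable $z$, and $y=\mathrm{Im}\,z$. Constants may depend on $h$.

\subsection{The transfer operator}

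We identify a vector $n\in\mathbb{R}^3$ with the matrix $-i\,n\cdot\bm\sigma$, where $\bm\sigma$ are the Pauli matrices. Then $nn'=-n\cdot n'+n\times n'$, so a real number plus a vector is a quaternion. With $\kk=(0,0,1)$, the transfer matrix of (\ref{zs}) satisfies
\begin{equation}\label{sde}
dM_t=(z\kk\,dt+\circ\,dB)\,M_t,\qquad M_0=1,
\end{equation}
where $B=(B_1,B_2,0)$ is a standard planar Brownian motion.

We may take $B$ to be a standard Brownian motion in $\mathbb{R}^3$ instead. Indeed, $e^{-\kk B_3(t)}M_t$ then solves (\ref{sde}) with a planar noise obtained by rotating the increments of $(B_1,B_2)$ through the angle $-2B_3(t)$. This noise is again a Brownian motion, and the prefactor does not move the zeros of $\psi_1$. From now on $B$ is three-dimensional.

Let $m=\psi^\dagger\bm\sigma\psi/|\psi|^2\in S^2$ be the direction of a solution. Equation (\ref{sde}) gives
\begin{align}
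\partial_t\ln|\psi|&=y\,m_3,\label{norm}\\
dm&=2\circ dB\times m+2(\mathrm{Re}\,z)\,\kk\times m\,dt+2y\,(\kk-m_3m)\,dt.\label{bloch}
\end{align}
The generator $\mathcal A$ of (\ref{bloch}) is $2\Delta_{S^2}+2y\nabla m_3\cdot\nabla$ plus a rotation about $\kk$. If $dm$ denotes the uniform probability on $S^2$, the stationary law and its mean are, as in \cite{KM},
\begin{equation}\label{pi}
\pi_y(dm)=\frac{y}{\sinh y}\,e^{ym_3}\,dm,\qquad \int y\,m\;\pi_y(dm)=\kappa(y)\,\kk .
\end{equation}

We need to follow all values of $z$ at once. Let $X$ be the space of entire $\mathbb{C}^2$-valued functions $\psi(z)$ that are not identically zero. Let $\mathcal B$ be the Banach space of bounded real Borel functions on $X$, with the supremum norm. Define
\begin{equation}
F(\psi)=\exp\int\mu\ln|\psi|,\qquad U(\psi)=\int\mu\,y\,m_3,\qquad
P_tf(\psi)=\frac{\av{(Ff)(M_t\psi)}}{F(\psi)} .
\end{equation}
The function $U$ is bounded, and by (\ref{norm}) we have $F(M_t\psi)/F(\psi)=\exp\int_0^tU(M_s\psi)\,ds$. So $P_t$ is a semigroup of bounded positive operators on $\mathcal B$. The mean of $m_3$ changes by $O(t)$ in time $t$, uniformly for $z\in K$, and hence
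\begin{equation}\label{short}
P_t1=1+tU+O(t^2)\quad\text{in }\mathcal B\text{ as }t\to0 .
\end{equation}

Since $N_T(h)=\int\mu\ln|\psi_1(T,\cdot)|$, we have
\begin{equation}\label{compare}
\bigl|N_T(h)-\ln F(M_T\psi_0)\bigr|\le\|\mu\|_\infty R_T,\qquad R_T=\int_K\ln\frac{|\psi(T,z)|}{|\psi_1(T,z)|}.
\end{equation}
This error is negligible even on the scale of large deviations, by the following bound (derived in Appendix \ref{appB}).

\begin{lemma}\label{error}
We have $\sup_{T\ge1}\av{R_T^2}<\infty$. For all $p,\epsilon>0$ there is a $C$ such that $\av{e^{pR_T}}\le Ce^{\epsilon T}$ for $T\geq1$.
\end{lemma}

The problem is thus to find the growth rate of $Z(t)=P_t1(\psi_0)=\av{F(M_t\psi_0)}$.

\subsection{Random Darboux transformations}

For $w=\xi+i\eta\in\Cp$ and $n\in S^2$ let $q=\xi+\eta n$. The Darboux matrix $z-q$ satisfies
\begin{equation}\label{dnorm}
\frac{|(z-q)\psi|^2}{|\psi|^2}=|z-\xi|^2+\eta^2+2\eta y\;n\cdot m .
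\end{equation}
For $z\in\Cp$ the right side lies between $|z-w|^2$ and $|z-w^*|^2$. Therefore
\begin{equation}
H_wf(\psi)=\frac1{F(\psi)}\int(Ff)\bigl((z-q)\psi\bigr)\,\pi_\eta(dn)
\end{equation}
is a bounded positive operator on $\mathcal B$, and $H_w1$ is bounded away from zero.

\begin{lemma}\label{commute}
For all $t\geq0$ and $w,w'\in\Cp$ we have $H_wP_t=P_tH_w$ and $H_wH_{w'}=H_{w'}H_w$.
\end{lemma}

\pf Let $n_t$ solve (\ref{bloch}) at $z=w$, with $n_0$ of law $\pi_\eta$ and independent of $B$. Put $q_t=\xi+\eta n_t$ and $d\tilde B=dB+2\eta\,n_t\times\kk\,dt$. In quaternion form,
\[
d\tilde B=dB+(q\kk-\kk q)\,dt,\qquad dq=\circ\,dB\,q-q\circ d\tilde B .
\]
Let $\tilde M_t$ solve (\ref{sde}) with $\tilde B$ in place of $B$. These two relations give
\[
-dq+(z-q)(z\kk\,dt+\circ\,d\tilde B)=(z\kk\,dt+\circ\,dB)(z-q),
\]
and consequently $M_t\,(z-q_0)=(z-q_t)\,\tilde M_t$. The first claim follows if $\tilde B$ is a standard Brownian motion on $[0,t]$, and $n_t$ is independent of it with law $\pi_\eta$.

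To see this, fix $\theta\in\mathbb{R}^3$. Averaging $e^{i\theta\cdot\tilde B_t+|\theta|^2t/2}f(n_t)$ with $n_0$ given defines a semigroup on the smooth functions on $S^2$. By It\^o's formula its generator is
\[
\mathcal Af+2i(\theta\times n)\cdot\nabla f+2i\eta\,\theta\cdot(n\times\kk)f
=\mathcal Af+2i\,e^{-\eta n_3}(\theta\times n)\cdot\nabla\bigl(e^{\eta n_3}f\bigr).
\]
Both terms on the right have zero mean under $\pi_\eta$, so the semigroup preserves $\pi_\eta$. The Markov property now gives, for every step function $\theta(s)$,
\[
\av{e^{i\int_0^t\theta\cdot d\tilde B}f(n_t)}=e^{-\frac12\int_0^t|\theta|^2ds}\int f\,d\pi_\eta ,
\]
as required.

For the second claim, note that $(z-q)(z-q')=z^2-(q+q')z+qq'$. First take $n,n'$ independent and uniform. Then $r=|\eta n+\eta'n'|$ has density $r/2\eta\eta'$ on $[\,|\eta-\eta'|,\eta+\eta']$, and
\[
\eta n=\alpha\omega+p\omega',\qquad \eta'n'=(r-\alpha)\omega-p\omega',\qquad
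\alpha=\frac{r^2+\eta^2-\eta'^2}{2r},\quad p^2=\eta^2-\alpha^2 .
\]
Here $(\omega,\omega')$ is a uniformly distributed orthonormal pair, independent of $r$. Multiplying out,
\begin{equation}\label{product}
\begin{split}
q+q'&=\xi+\xi'+r\omega,\\
qq'&=\xi\xi'+\tfrac12(\eta^2+\eta'^2-r^2)+\bigl(\xi(r-\alpha)+\xi'\alpha\bigr)\omega+p\bigl[(\xi'-\xi)\omega'+r\,\omega'\times\omega\bigr].
\end{split}
\end{equation}
In $q'q$ only the sign of $\omega'\times\omega$ changes. Given $(r,\omega)$, the square bracket is uniform on the same circle for either sign. The weight $e^{\eta n_3+\eta'n_3'}=e^{r\omega_3}$ does not involve $\omega'$. Hence the two orders of multiplication have the same law under $\pi_\eta\otimes\pi_{\eta'}$. \done

When $w'=w$ and $n'=-n$, the product of the two Darboux matrices is the scalar $(z-w)(z-w^*)$. It multiplies $F$ by $e^{h(w)}$, because
\begin{equation}\label{scalar}
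\int\mu\,\ln\bigl(|z-w|\,|z-w^*|\bigr)=h(w).
\end{equation}
The next identity (derived in Appendix \ref{appA}) shows that a Laplacian in $w-w'$ picks out exactly this configuration.

\begin{lemma}\label{bilinear}
The map $J(w,w')=\sinh\eta\,\sinh\eta'\;H_wH_{w'}1$ from $\Cp^2$ to $\mathcal B$ is of class $C^2$. With $\Delta_\delta$ the Laplacian in $\delta\in\mathbb{C}$,
\begin{equation}\label{hirota}
\Delta_\delta J(w+\delta,w-\delta)\big|_{\delta=0}=-2e^{h(w)} .
\end{equation}
\end{lemma}

\subsection{The Liouville equation}

A \emph{mean} is a positive linear functional $\nu$ on $\mathcal B$ with $\nu(1)=1$. The means form a weak-$*$ compact convex set.

\begin{lemma}\label{eigen}
Suppose that a mean satisfies $\nu P_t=e^{\lambda t}\nu$ for all $t\ge0$. Then (\ref{liouville}) has a solution with $|g|\le C\Omega$, and $\lambda=\Lambda(h)$.
\end{lemma}

\pf We first find a common eigenvector, by the classical argument for commuting positive operators \cite{KR}. The means with the given $\lambda$ form a nonempty compact convex set. By Lemma \ref{commute} it is preserved by all the continuous maps $\nu\mapsto\nu H_w/\nu(H_w1)$. By Zorn's lemma it has a minimal nonempty compact convex invariant subset $\mathcal K$. For each $w$, the Schauder-Tychonoff theorem gives a number $\gamma(w)>0$ such that $\{\nu\in\mathcal K:\nu H_w=\gamma(w)\nu\}$ is nonempty. This set is compact, convex and, by Lemma \ref{commute}, invariant. It therefore equals $\mathcal K$. Fix $\nu\in\mathcal K$. By (\ref{short}), $\lambda=\nu(U)$.

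Put $\beta=\gamma\sinh\eta$, so that $\nu(J(w,w'))=\beta(w)\beta(w')$. Lemma \ref{bilinear} shows that $\beta\in C^2$ and $\beta^2\Delta\ln\beta=-e^h$. Since $\Delta\ln\sinh\eta=-V/2$, the function
\[
g=h-2\ln\gamma
\]
solves (\ref{liouville}).

Next we find the behavior of $g$ for small $\Omega$, where $h(w)=0$. Write $\Theta=|z-\xi|^2+\eta^2$ and $\epsilon=2\eta y/\Theta$. Uniformly for $z\in K$ we have $\epsilon=O(\Omega)$ and $1/\Theta=|w+i|^{-2}+O(|w+i|^{-3})$. Since $|z-w||z-w^*|=\Theta\sqrt{1-\epsilon^2}$, equation (\ref{scalar}) gives $\int\mu\ln\Theta=O(\Omega^2)$. Thus, by (\ref{dnorm}),
\[
\frac{F((z-q)\psi)}{F(\psi)}=1+\int\mu\,\frac{\eta y\;n\cdot m}{\Theta}+O(\Omega^2),
\]
uniformly in $\psi$ and $n$. We average over $n$ using (\ref{pi}) and apply $\nu$. As $\Omega^2\le C\kappa|w+i|^{-3}$, we obtain, outside a compact subset of $\Cp$,
\begin{equation}\label{far}
g(w)=-\frac{2\kappa(\eta)}{|w+i|^2}\Bigl(\lambda+O\bigl(|w+i|^{-1}\bigr)\Bigr).
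\end{equation}
In particular $|g|\le C\Omega$, so $g$ vanishes at the boundary and the integral in (\ref{Lambda}) converges absolutely.

Finally, write (\ref{liouville}) as $(-\Delta+V)(h-g)=V(h+e^g-1-g)$. Let $\chi$ be a smooth function on $[0,\infty)$, equal to one near zero and of compact support, and put $\chi_R=\chi(|w|/R)$. We multiply by $\kappa\chi_R$ and integrate by parts twice. The real axis does not contribute: a further cutoff at height $\epsilon$ produces an error $O(\epsilon)$, because $g$ is bounded, $\kappa=O(\eta^2)$ and $\kappa'=O(\eta)$. Using $\Delta\kappa=V\kappa$ we get, for large $R$,
\[
2\pi\int\rho\,\chi_R\,(h+e^g-1-g)=\int g\,\bigl(2\nabla\kappa\cdot\nabla\chi_R+\kappa\Delta\chi_R\bigr).
\]
The left side tends to $2\pi\Lambda(h)$. On the right we put $w=Rre^{i\vartheta}$. By (\ref{far}) and bounded convergence the limit is
\[
-2\lambda\int_0^\pi\sin^2\vartheta\,d\vartheta\int_0^\infty(3\chi'+r\chi'')\,dr=2\pi\lambda .
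\]
\done

\subsection{The growth rate}

The function $\ln Z$ is Lipschitz with constant $\|U\|$, and $Z(0)=1$. Every sequence $T\to\infty$ therefore has a subsequence along which $T^{-1}\ln Z(T\tau)$ converges, uniformly in $\tau\in[0,1]$, to a Lipschitz function $\zeta$ with $\zeta(0)=0$. We work along such a subsequence.

Let $\theta$ be a polynomial such that $\zeta-\theta$ has a unique maximum point $\tau_0$ on $[0,1]$, with $0<\tau_0<1$. Consider the means
\[
\nu_T(f)=\frac{\int_0^Te^{-T\theta(t/T)}P_tf(\psi_0)\,dt}{\int_0^Te^{-T\theta(t/T)}Z(t)\,dt}.
\]
Since $|P_tf(\psi_0)|\le\|f\|Z(t)$, the times with $t/T$ outside any fixed neighborhood of $\tau_0$ make an exponentially small contribution. Shifting the integration variable by a fixed $s\geq0$ then gives
\[
\nu_T(P_sf)-e^{s\theta'(\tau_0)}\nu_T(f)\to0 .
\]
Any weak-$*$ cluster point of the $\nu_T$ satisfies the hypothesis of Lemma \ref{eigen}. We conclude that $g$ exists and that $\theta'(\tau_0)=\Lambda(h)$.

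Such polynomials exist. Take $\tau_1\in(0,1)$ and $l\in\mathbb{R}$. For large $L$, the function $\zeta-l\tau-L(\tau-\tau_1)^2$ has a maximum at some $\tau_0\in(0,1)$, and we can use
\[
\theta=l\tau+L(\tau-\tau_1)^2+(\tau-\tau_0)^2 .
\]
This proves the existence of $g$ and shows that $l+2L(\tau_0-\tau_1)=\Lambda(h)$. Now choose $l=\Lambda(h)$. Then $\tau_0=\tau_1$, so $\zeta'(\tau_1)=\Lambda(h)$ at every point $\tau_1$ where $\zeta$ is differentiable. Hence $\zeta(1)=\Lambda(h)$ for every subsequence, that is,
\begin{equation}\label{growth}
\lim_{T\to\infty}\frac1T\ln\av{F(M_T\psi_0)}=\Lambda(h).
\end{equation}

Replacing $h$ by $sh$ replaces $F$ by $F^s$. So $\Lambda(sh)$ is a finite convex function of $s$, and is continuous. By (\ref{compare}), Lemma \ref{error} and H\"older's inequality, the lower and upper limits of $T^{-1}\ln\av{e^{N_T(h)}}$ lie between $p\Lambda(h/p)$ and $\Lambda(ph)/p$ for every $p>1$. Letting $p\to1$ completes the proof of Theorem \ref{main}. \done

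\section{Distribution of the Eigenvalues}

We now use $\Lambda$ to describe the typical and the rare fluctuations of the spectrum. Let
\[
G(z,w)=\ln\left|\frac{z-w^*}{z-w}\right|
\]
be the Green function of $\Cp$, and let $Gf$ be the potential of a function or measure $f$. Then $-\Delta Gf=2\pi f$. If $f$ is bounded with compact support, $Gf$ is continuous and $|Gf|\le C\Omega$.

\begin{lemma}\label{diff}
For real $h,f\in C_c^\infty(\Cp)$ the function $s\mapsto\Lambda(h+sf)$ is differentiable. The equation
\begin{equation}\label{dress}
(-\Delta+V)\,h^{\rm dr}=-\Delta h
\end{equation}
has a unique solution vanishing at the boundary, and
\begin{equation}\label{second}
\Lambda(sh)=s\int\rho h+\frac{s^2}{2}\int\rho\,(h^{\rm dr})^2+o(s^2).
\end{equation}
\end{lemma}

\pf For $|s|\le1$ let $g_s$ solve (\ref{liouville}) with $h+sf$ in place of $h$, and put $\varphi_s=h+sf-g_s$. Then $-\Delta\varphi_s=V(e^{h+sf-\varphi_s}-1)$, and the maximum principle gives $\|\varphi_s\|_\infty\le\|h+sf\|_\infty$. The quotient $d_s=(\varphi_s-\varphi_0)/s$ satisfies
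\[
(-\Delta+V_s)d_s=V_sf,\qquad V_s=V\int_0^1e^{g_0+\tau(g_s-g_0)}d\tau,\qquad 0<V_s\le CV .
\]
Choose $\tilde f\in C_c^\infty(\Cp)$ with $2\pi\tilde f\ge CV|f|$. The maximum principle gives $|d_s|\le G\tilde f\le C'\Omega$. In particular $g_s\to g_0$ uniformly. By interior elliptic estimates, every sequence $s\to0$ has a subsequence along which $d_s$ converges locally uniformly to a solution $d$ of
\[
(-\Delta+Ve^{g_0})d=Ve^{g_0}f,\qquad |d|\le C'\Omega .
\]
This solution is unique, again by the maximum principle. Thus $(g_s-g_0)/s\to f-d$, with a bound $C\Omega$. Both assertions about $\Lambda$ follow from (\ref{Lambda}) by dominated convergence. For (\ref{second}) one takes the base point $0$ and the direction $h$, so that $g_0=0$ and $h^{\rm dr}=h-d$. \done

Equation (\ref{dress}) can be solved explicitly. Let a hat denote the Fourier transform in $\xi$. Since $|d|\le C\Omega$, the function $\hat d(p,\cdot)$ is the bounded solution of $(-\partial_\eta^2+p^2+V)\hat d=V\hat h$. The homogeneous equation has the solutions
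\[
e^-_p(\eta)=\frac{p\cosh p\eta-\coth\eta\,\sinh p\eta}{p\,(p^2-1)},\qquad e^+_p(\eta)=(|p|+\coth\eta)\,e^{-|p|\eta},
\]
where $e_p^-$ is defined by continuity at $p=0,\pm1$. They behave as $\eta^2/3$ and $1/\eta$ near zero, so their Wronskian is one. Therefore
\begin{equation}\label{explicit}
\widehat{h^{\rm dr}}(p,\eta)=\hat h(p,\eta)-\int_0^\infty e^-_p(\min(\eta,\eta'))\,e^+_p(\max(\eta,\eta'))\,V(\eta')\,\hat h(p,\eta')\,d\eta' .
\end{equation}

\subsection{Gaussian fluctuations}

\begin{theorem}\label{clt}
Let $h\in C_c^\infty(\Cp)$ be real, and put $\Sigma(h)=\int\rho\,(h^{\rm dr})^2$, with $h^{\rm dr}$ given by (\ref{explicit}). As $T\to\infty$,
\[
\av{N_T(h)}=T\int\rho h+O(1),\qquad \mathrm{Var}\,N_T(h)=T\,\Sigma(h)+O(\sqrt T),
\]
and $T^{-1/2}\bigl(N_T(h)-T\int\rho h\bigr)$ converges in law to a centered Gaussian of variance $\Sigma(h)$.
\end{theorem}

By (\ref{dress}), $\Sigma(h)>0$ unless $h=0$.

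\medskip
\pf On functions of $v=m_3$ the generator of (\ref{bloch}) is $2e^{-yv}\partial_v(1-v^2)e^{yv}\partial_v$. Define $c_y$ by $c_y(0)=0$ and
\[
c_y'(v)=\frac{e^{-yv}}{2(1-v^2)}\int_{-1}^v\bigl(\kappa(y)-ys\bigr)e^{ys}\,ds .
\]
The integral vanishes at $v=\pm1$, so $c_y(v)$ is smooth for $y>0$ and $|v|\le1$. It solves $\mathcal Ac_y=\kappa(y)-yv$. By (\ref{norm}) and It\^o's formula,
\begin{equation}\label{mart}
\ln\frac{|M_t\psi|}{|\psi|}=\kappa(y)\,t+2\int_0^tc_y'(m_3)\,(m\times\kk)\cdot dB+O(1),
\end{equation}
with a deterministic bound on the remainder, uniform in $t$, $\psi$ and $z\in K$. We integrate against $\mu$ and use $\int\mu\kappa=\int\rho h$. This gives
\begin{equation}\label{mart2}
\ln\frac{F(M_t\psi)}{F(\psi)}=t\int\rho h+\mathcal M_t+O(1),\qquad
\mathcal M_t=\int_0^tQ(M_s\psi)\cdot dB,
\end{equation}
where $Q(\psi)=2\int\mu\,c_y'(m_3)\,m\times\kk$ is bounded.

The martingale in (\ref{mart}) has quadratic variation at most $Ct$. Hence $|M_t\psi|\ge e^{\kappa t/2}|\psi|$ except with probability $Ce^{-ct}$, uniformly for $z\in K$. The directions of two solutions obey $|m-m'|=2|\det(\psi,\psi')|/|\psi||\psi'|$, and the determinant is constant in $t$. So $\av{|m_t-m_t'|}\le Ce^{-ct}$ for any two initial conditions.

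It follows that the oscillation of $\av{|Q(M_t\psi)|^2}$ over $\psi\in X$ is at most $Ce^{-ct}$. By the Markov property its supremum decreases in $t$ and its infimum increases. There is thus a constant $\Sigma_0$ such that, uniformly in $\psi$,
\[
\av{|Q(M_t\psi)|^2}=\Sigma_0+O(e^{-ct}),\qquad \av{\mathcal M_t^2}=\Sigma_0t+O(1).
\]
The Markov property also shows that the time correlations of $|Q(M_t\psi)|^2$ decay exponentially. The quadratic variation of $\mathcal M_T/\sqrt T$ therefore tends to $\Sigma_0$ in $L^2$, and the martingale central limit theorem applies. Together with (\ref{compare}) and Lemma \ref{error}, this proves the theorem with $\Sigma_0$ in place of $\Sigma(h)$.

To identify $\Sigma_0$, fix $L\ge1$. By (\ref{mart2}), $|\mathcal M_L|\le CL$. So, uniformly in $\psi$ as $s\to0$,
\[
\ln\av{e^{s\mathcal M_L}}=\tfrac12s^2\bigl(\Sigma_0L+O(1)\bigr)+O_L(|s|^3).
\]
We apply this to successive time intervals of length $L$ and use (\ref{growth}). The result is
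\[
\Lambda(sh)-s\int\rho h=\tfrac12s^2\bigl(\Sigma_0+O(1/L)\bigr)+O_L(|s|^3).
\]
Comparing with (\ref{second}) and letting $L\to\infty$ gives $\Sigma_0=\Sigma(h)$. \done

\subsection{Large deviations}

For a positive Radon measure $\varrho$ on $\Cp$ define
\begin{equation}
\kappa_\varrho=\eta-G\varrho,\qquad \bar\varrho=\frac{V\kappa_\varrho}{2\pi}=\frac{\kappa_\varrho}{\pi\sinh^2\eta}.
\end{equation}
One may think of $\kappa_\varrho$ as the Lyapunov exponent that the Thouless formula assigns to $\varrho$. We call $\varrho$ admissible if $\kappa_\varrho\ge0$ almost everywhere. For an admissible measure with a density, also written $\varrho$, put
\begin{equation}\label{rate}
I(\varrho)=\int\Bigl(\varrho\ln\frac{\varrho}{\bar\varrho}-\varrho+\bar\varrho\Bigr).
\end{equation}
The integrand is $\bar\varrho$ where $\varrho=0$, and $+\infty$ where $\varrho>0=\bar\varrho$. For all other measures put $I=+\infty$.

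\begin{theorem}\label{ldp}
In the vague topology on $\Cp$, the measures $\varrho_T=T^{-1}\sum_j\delta_{z_j}$ satisfy a large deviation principle with speed $T$ and rate function $I$. That is, for every Borel set $E$ of measures,
\[
-\inf_{E^\circ}I\le\liminf_{T\to\infty}\frac1T\ln\Pr(\varrho_T\in E)\le\limsup_{T\to\infty}\frac1T\ln\Pr(\varrho_T\in E)\le-\inf_{\overline E}I .
\]
The function $I$ is convex, has compact level sets, and vanishes only at $\rho$.
\end{theorem}

\pf We use the following form of the G\"artner-Ellis theorem (\cite{DZ}, Corollary 4.6.14). Suppose that a family of laws on a locally convex Hausdorff space is exponentially tight, and that its limiting cumulant generating functional is finite and differentiable along every line. Then the family satisfies a large deviation principle. The rate function is the Legendre transform of that functional, and has compact level sets.

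We take the space of distributions on $\Cp$ with the weak-$*$ topology. Its dual is $C_c^\infty(\Cp)$, and the positive measures form a closed subset that carries the vague topology. Choose test functions $h_l\ge0$ such that the sets $\{h_l\ge1\}$ exhaust $\Cp$. By (\ref{compare}) and Lemma \ref{error}, $\av{e^{N_T(h_l)}}\le e^{C_lT}$ for $T\ge1$. The measures with $\int h_l\,d\varrho\le C_l+l+L$ for all $l\geq1$ form a compact set, and $\varrho_T$ lies outside it with probability at most $e^{-LT}$. This is exponential tightness. Theorem \ref{main} and Lemma \ref{diff} now give the principle with rate function $\Lambda^*$. By (\ref{second}), its only zero is $\rho$.

By the Fenchel-Moreau theorem, $\Lambda^*=I$ will follow once we show that $I$ is convex and lower semicontinuous and that $I^*=\Lambda$.

For admissible $\varrho$ we use the usual variational formula for relative entropy,
\begin{equation}\label{var}
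I(\varrho)=\sup_{f\in C_c(\Cp)}\Bigl[\int f\,d\varrho-\int\bar\varrho\,(e^f-1)\Bigr].
\end{equation}
By Young's inequality, the bracket is at most $I(\varrho)$ also for any measurable $f$ for which it is defined, with equality if $\varrho=e^f\bar\varrho$. Since $\bar\varrho$ is affine in $\varrho$, $I$ is convex. Taking $f=\Omega/\epsilon$ on $\{\Omega<\epsilon\}$ and $f=0$ elsewhere, and using $\kappa_\varrho\le\eta$, we get
\[
\int_{\Omega<\epsilon}\Omega\,d\varrho\le\epsilon I(\varrho)+\int_{\Omega<\epsilon}V\eta\Omega .
\]
The right side tends to zero with $\epsilon$, uniformly on level sets of $I$. Suppose that $\varrho_l\to\varrho$ vaguely with $I(\varrho_l)$ bounded. For $f\in C_c(\Cp)$ we have $|Gf|\le C\Omega$, so $\int Gf\,d\varrho_l\to\int Gf\,d\varrho$. This means that $\int f\kappa_{\varrho_l}\to\int f\kappa_\varrho$. Hence $\varrho$ is admissible, and (\ref{var}) gives $I(\varrho)\le\liminf I(\varrho_l)$.

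To compute $I^*$ we use $\int G(z,\xi+i\eta)\,d\xi=2\pi\min(y,\eta)$. It shows that $G(V\eta)$ is bounded and tends to zero at the real axis. It also gives
\[
G\rho\,(z)=\int_0^\infty\min(y,\eta)\,\kappa''(\eta)\,d\eta=y-\kappa(y),
\]
so that $\kappa_\rho=\kappa$ and $\bar\rho=\rho$. Given $h$, put $S=V(e^g-1)/2\pi$. Then $|S|\le CV\Omega\le CV\eta$, and $\eta S$ is integrable. By (\ref{liouville}), $h-g-GS$ is a bounded harmonic function that vanishes on the real axis. Therefore
\begin{equation}\label{tba}
h-g=GS .
\end{equation}
For admissible $\varrho$, Fubini's theorem gives $\int(h-g)\,d\varrho=\int S\,(\eta-\kappa_\varrho)$, with absolute convergence. Equivalently,
\[
\int h\,d\varrho=\int\eta S+\Bigl[\int g\,d\varrho-\int\bar\varrho\,(e^g-1)\Bigr].
\]
The choice $\varrho=\rho$ shows that $\int\eta S=\Lambda(h)$. Thus $\int h\,d\varrho-I(\varrho)\le\Lambda(h)$, with equality if $\varrho=e^g\bar\varrho$.

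It remains to construct such a $\varrho$. Let $D_l$ be discs with closures in $\Cp$ that increase to $\Cp$, with Green functions $G_l\uparrow G$. Let $k_l$ solve $\Delta k_l=Ve^gk_l$ in $D_l$ with boundary values $\eta$. By the maximum principle, $0\le k_l\le\eta$ and the $k_l$ decrease to a limit $k$. We have $k_l=\eta-G_l(Ve^gk_l/2\pi)$. As $G(V\eta)<\infty$, dominated convergence gives $k=\eta-G\varrho$ with $\varrho=Ve^gk/2\pi$. This measure is admissible and satisfies $\varrho=e^g\bar\varrho$. Hence $I^*=\Lambda$. \done

\section{Discussion}

The rate function (\ref{rate}) is the relative entropy of a Poisson process of intensity $\varrho$ with respect to one of intensity $\bar\varrho$. On the exponential scale, then, the solitons behave as classical particles that interact only through the number of available states. That number is proportional to $\kappa_\varrho$, and every soliton reduces it by its Green potential. The DOS of \cite{KM} is the unique solution of $\varrho=\bar\varrho$. Densities that would make $\kappa_\varrho$ negative have infinite cost. In terms of the occupation $\vartheta_h=Ve^g/2\pi$, equation (\ref{tba}) reads $\ln(\vartheta_h/\vartheta_0)=h-G(\vartheta_h-\vartheta_0)$. This is a thermodynamic Bethe ansatz equation with Boltzmann statistics, obtained here directly from the random operator.

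Our results concern test functions supported in a fixed compact subset of $\Cp$. They do not describe the layer near the real axis where the localization length is comparable to $T$. Circular symmetry was used to add the third component of the noise, so the real pulses also considered in \cite{KM} are not covered. The joint law of the eigenvalues and the norming constants, which is needed for applications to channel capacity, is not determined here either.

\appendix

\section{Bilinear Identity}\label{appA}

We prove Lemma \ref{bilinear}. For a smooth function $\Phi$ of two quaternions let
\[
J_\Phi(w,w')=\eta\eta'\iint\Phi(q+q',qq')\,dn\,dn' .
\]
This is a smooth function, and it is symmetric by the argument following (\ref{product}). We claim that
\begin{equation}\label{general}
\Delta_\delta J_\Phi(w+\delta,w-\delta)\big|_{\delta=0}=-2\,\Phi(2\xi,|w|^2).
\end{equation}
Replacing $\Phi(A,A')$ by $\Phi(A+2\xi,A'+\xi A+\xi^2)$, we may assume $w=i\eta$.

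Let $\Gamma(r,c,R^2)$ be the average of $\Phi(r\omega,c+R\omega')$ over orthonormal pairs $(\omega,\omega')$. This average is smooth and even in $R$. So $\Gamma$ is $C^1$ up to $R^2=0$, and we extend it as a $C^1$ function to negative values of its last argument. For $\delta$ real or purely imaginary, (\ref{product}) gives
\[
J_\Phi(i\eta+\delta,i\eta-\delta)=\frac12\int_{2|\mathrm{Im}\,\delta|}^{2\eta}
\Gamma\Bigl(r,\;\eta^2-\frac{r^2}2-\delta^2,\;\bigl(\eta^2-\tfrac{r^2}4\bigr)(r^2+4\delta^2)\Bigr)\,r\,dr .
\]
Add the values at $\delta=\epsilon$ and $\delta=i\epsilon$, and subtract twice the value at $\delta=0$. The left side is even in $\delta$, so it gives $\frac12\epsilon^2\Delta_\delta J_\Phi+o(\epsilon^2)$. On the right, the terms of first order in $\delta^2=\pm\epsilon^2$ in the integrand cancel. What remains comes from the lower limit of integration and equals
\[
-\frac12\int_0^{2\epsilon}\Gamma(0,\eta^2,0)\,r\,dr+o(\epsilon^2)=-\epsilon^2\Phi(0,\eta^2)+o(\epsilon^2).
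\]
This proves (\ref{general}).

Now fix $\psi\in X$, write $\hat\psi=\psi/|\psi|$, and for $0\le a\le1$ let
\[
\Phi_a(A,A')=e^{A_3}\exp\Bigl[\frac12\int\mu\,\ln\bigl(a+|(z^2-Az+A')\hat\psi(z)|^2\bigr)\Bigr],
\]
where $A_3$ is the $\kk$ component of $A$. Then $J=J_{\Phi_0}$, and $\Phi_a(2\xi,|w|^2)\to e^{h(w)}$ as $a\to0$, by (\ref{scalar}). For $a>0$, all derivatives of $\Phi_a$ are locally bounded uniformly in $\psi$, so $J_{\Phi_a}$ is a smooth $\mathcal B$-valued map. It suffices to show that $J_{\Phi_a}\to J$ in $C^2$, uniformly in $\psi$, when $(w,w')$ ranges over a compact set.

Put $v=(z-q)(z-q')\hat\psi(z)$, so that $|z-w||z-w'|\le|v|\le C$ for $z\in K$. For uniform $n$, the ratio (\ref{dnorm}) is uniformly distributed on an interval of length $4\eta y$ with left end $|z-w|^2$. Integrating first over $n$ and then over $n'$ we find
\begin{equation}\label{moment}
\int|\mu|\iint|v|^{-5/2}\,dn\,dn'\le C\int|\mu|\,|z-w|^{-1/2}|z-w'|^{-1/2}\le C .
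\end{equation}
Let $\ell_a=\frac12\ln(a+|v|^2)$, and let $\partial$ denote derivatives in $(w,w')$ at fixed $n,n'$. The derivatives of $v$ are bounded. For $j\le2$, the $j$th derivative of $\ln(1+a/|v|^2)$ with respect to $v$ is at most $C|v|^{-j}(a/|v|^2)^{1/8}$. Hence, for $0<a'<a$,
\[
|\partial^j(\ell_a-\ell_{a'})|\le Ca^{1/8}|v|^{-j-1/4},\qquad j=0,1,2 .
\]
Let $E_a=\int\mu\,\ell_a$. The lower bound on $|v|$ shows that $E_a$ is bounded and converges uniformly to $E_0$. By (\ref{moment}), as $a\to0$, $\partial E_a$ is bounded and Cauchy in $L^2(dn\,dn')$, and $\partial^2E_a$ is bounded and Cauchy in $L^1(dn\,dn')$. All these statements are uniform in $\psi,w,w'$. Since
\[
\partial^2e^{E_a}=(\partial^2E_a+\partial E_a\,\partial E_a)\,e^{E_a},
\]
the required $C^2$ convergence follows, and (\ref{general}) becomes (\ref{hirota}). \done

\section{Boundary Condition at the End of the Pulse}\label{appB}

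We prove Lemma \ref{error}. Let $\ell(z)=\ln(|\psi(T,z)|/|\psi_1(T,z)|)\ge0$. Then $e^{-2\ell}=(1+m_3)/2$, so the event $\ell(z)>x$ means that $m$ lies in a cap of uniform measure $e^{-2x}$.

The diffusion (\ref{bloch}) is elliptic on $S^2$, with a smooth drift that is uniformly bounded for $z\in K$. Its transition density at time one is therefore bounded uniformly on $K$. By the Markov property, $\Pr(\ell(z)>x)\le Ce^{-2x}$ for $T\ge1$. In particular $\psi_1(T,\cdot)$ is almost surely not identically zero, and $\sup_{T\ge1}\av{R_T^2}<\infty$.

For exponential moments we follow the directions at $N$ distinct points $\bm s=(s_1,\dots,s_N)\in K^N$ together. They form a diffusion on $(S^2)^N$. We use H\"ormander's theorem in the following form \cite{Hor,IK}. If the noise fields of a diffusion on a compact manifold, together with their iterated brackets with each other and with the drift, span every tangent space, then the transition density at a positive time is smooth in both end points, and hence bounded.

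Here the fields are induced by polynomials in $z$ with coefficients in $\mathbb{R}^3$. Such a polynomial acts on the $j$th sphere through its value at $s_j$, which lies in $\mathfrak{sl}_2(\mathbb{C})$. The noise fields are the constant vectors and the drift is $z\kk$. Their brackets generate $z^ln$ for all $l\ge0$ and $n\in\mathbb{R}^3$. A real polynomial can take arbitrary complex values at distinct points of $\Cp$. So we obtain all of $\mathfrak{sl}_2(\mathbb{C})^N$, which spans every tangent space. It follows that
\[
C(\bm s)=\sup_{T\ge1,\;x\ge0}e^{2Nx}\,\Pr\bigl(\ell(s_j)>x\text{ for all }j\bigr)
\]
is finite for almost every $\bm s$. It is lower semicontinuous by Fatou's lemma, and hence measurable.

Fix $0<\delta<|K|$, where $|\cdot|$ denotes Lebesgue measure. Let $x_T$ be the smallest $x\ge0$ for which $|\{z\in K:\ell(z)>x\}|\le\delta$. Choose $L$ so that $|\{\bm s:C(\bm s)>L\}|\le\delta^N/2$. If $x_T>x$, then the set of $\bm s$ with $C(\bm s)\le L$ and all $\ell(s_j)>x$ has measure at least $\delta^N/2$. By Markov's inequality,
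\[
\Pr(x_T>x)\le2\delta^{-N}|K|^NL\,e^{-2Nx}.
\]
Since $N$ is arbitrary, every exponential moment of $x_T$ is bounded uniformly in $T\ge1$.

It remains to control $\ell$ on the exceptional set of area at most $\delta$. Let $K'$ be the open disc concentric with $K$ and of twice the radius. A subharmonic function $f\le0$ on $K'$ satisfies $\|f\|_{L^2(K)}\le C|\sup_Kf|$, by the Riesz representation and Harnack's inequality. By (\ref{norm}), $\bigl|\ln|\psi(T,z)|\bigr|\le C_0T$ on $K'$. We may therefore take $f=\ln|\psi_1(T,\cdot)|-C_0T$. At some point of $K$ we have $\ell\le x_T$, so $\sup_Kf\ge-2C_0T-x_T$. Thus $\|\ell\|_{L^2(K)}\le C(T+x_T)$, with $C$ independent of $\delta$. The Cauchy-Schwarz inequality on the exceptional set gives
\[
R_T\le|K|\,x_T+C\sqrt\delta\,(T+x_T).
\]
Choosing $\delta$ so that $pC\sqrt\delta\le\epsilon$ proves the lemma. \done

\end{document}
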